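# DiLoM: An Optimal Method to Estimate a Local Change in an Arbitrary Quantum Hamiltonian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn the difference between two Hamiltonians on $p$ qubits from $n$ copies of each Gibbs state. The difference acts on a few unknown qubits, while the Hamiltonians may contain interactions of every order. For classical Markov networks the shared part cancels, and order $\log p$ samples suffice for any fixed accuracy. We determine how much of this cancellation survives for quantum states. If the interaction strength at each qubit is at most $J$ and the commutator of the two Hamiltonians has norm at most $\zeta\le J^2$, the minimax error is of order $\min\{J,\sqrt{\log p/n}\}+J\zeta$ for every $n\le 2^p$. The rate is attained with single-qubit measurements, without estimating either Hamiltonian. For any fixed $\zeta>0$, making the error vanish requires $4^{(1-o(1))p}$ copies, even when the change is a known Pauli operator with one unknown coefficient. This exponent is sharp and equals that of full tomography. A polynomial lower bound holds already for high-temperature Ising backgrounds.

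## 1 Introduction

Suppose that we receive $n$ copies of each of two Gibbs states on $p$ qubits,
$$\rho_0=\frac{e^{H_0}}{\operatorname{tr}e^{H_0}},\qquad \rho_1=\frac{e^{H_1}}{\operatorname{tr}e^{H_1}},$$
where the sign and the inverse temperature are absorbed into the Hamiltonians. We want to estimate the change $V=H_1-H_0$. For example, the states may describe a quantum simulator before and after one coupler drifts. The background $H_0$ can then be complicated and poorly characterized, while $V$ involves very few qubits.

When both Hamiltonians are diagonal, this is the problem of learning the change between two Markov networks. The density ratio is proportional to $e^V$, so $V$ can be estimated even when neither network can be learned (Liu et al., 2014, 2017). In the quantum case $\log\rho_1-\log\rho_0$ still equals $V$ up to a constant. However, a learner with few copies sees little beyond small marginals, and the identity need not survive a partial trace.

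Can a local change in a quantum Hamiltonian be learned without learning the background? To our knowledge this question has not been answered. For unrestricted backgrounds, the available approach is tomography, which uses order $4^p$ copies, and the available lower bounds are the classical ones. We close this gap with the following results.

- We give a direct estimator with error $O(\sqrt{\log p/n}+J\zeta)$. It uses single-qubit measurements and runs in polynomial time for changes of bounded support (Theorems 1 and 2).
- We prove a matching lower bound for all $n\le 2^p$, against arbitrary joint measurements. The error therefore has a floor proportional to the commutator (Theorem 2).
- We show that the number of copies needed to remove the floor is $4^{(1\pm o(1))p}$. The lower bound also applies to deciding whether any two-qubit interaction changed (Theorems 3 and 4).
- For pairwise Ising backgrounds, we show that estimating a transverse field on one qubit takes $\Omega(\sqrt p)$ copies, while a longitudinal field takes $O(1)$ (Theorem 5).

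### 1.1 Related Work

Direct estimators of change were developed for Gaussian graphical models by Zhao, Cai and Li (2014), and for general Markov networks by Liu et al. (2014, 2017) and Fazayeli and Banerjee (2016). Gangrade, Nazer and Saligrama (2020) showed that their cost must depend on the interaction strength, since strong couplings can freeze the variables that change. Our lower bounds hold at arbitrarily high temperature, where no freezing occurs.

Hamiltonian learning from Gibbs states was studied by Anshu et al. (2021), Haah, Kothari and Tang (2022), Bakshi et al. (2024), and Chen, Anshu and Nguyen (2025). Bluhm et al. (2026) also consider certification. These works assume that the whole Hamiltonian is a sum of few-body terms. We restrict the order of interaction only for the change.

Our upper bounds use random Pauli measurements (Huang, Kueng and Preskill, 2020), the kernel of quantum belief propagation (Hastings, 2007), a variance bound in the spirit of Falk and Bruch (1969), and a contraction from Datta and Renner (2009).

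Moment matching is a standard route to lower bounds (see Wu and Yang, 2016). Randomly rotated states give a bound linear in the dimension for mixedness testing (O'Donnell and Wright, 2015), and O'Donnell and Wadhwa (2025) analyze such mixtures by a quantum second-moment method. Fanizza, O'Donnell and Wadhwa (2026) and Wang (2026) obtain nearly quadratic bounds for functionals such as the entropy. Those bounds do not apply directly here, because every hard instance must satisfy $\log\rho_1-\log\rho_0=V+\mathrm{const}$ exactly. Lemmas 9 and 10 handle this constraint.

### 1.2 Notation

Let $d=2^p$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The commutator and anticommutator are $[A,B]$ and $\{A,B\}$, and $A_\circ$ is the traceless part of $A$. The Pauli operators on qubit $i$ are $X_i,Y_i,Z_i$.

An operator on a set $T$ of qubits is identified with its extension by the identity, and $\rho_T$ is the marginal of $\rho$ on $T$. We put $\rho[K]=e^K/\operatorname{tr}e^K$ and $\mathrm D(A\|B)=\operatorname{tr}A(\log A-\log B)$.

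We fix an integer $k\ge1$ and a number $J_0\ge1$, and assume $p\ge2k$. The positive constants $c,C$, and those hidden in $\asymp$, depend only on $k$ and $J_0$.

## 2 Differential Hamiltonians

We first define the model and then give two examples.

### 2.1 The Model

The *local strength* of a Hermitian operator $H$ is the seminorm
$$\ell(H)=\tfrac12\max_i\max_{P\in\{X_i,Y_i,Z_i\}}\|[H,P]\|.$$
For diagonal $H$, it is half the largest conditional log-odds of one spin. It is at most $\|H\|$, and it places no limit on the number or the order of the interactions.

**Definition.** For $0<J\le J_0$ and $\zeta\ge0$, the class $\mathcal C(J,\zeta)$ consists of all Hermitian pairs $(H_0,H_1)$ such that:

1. $V=H_1-H_0$ is traceless and acts on some set $S$ of $k$ qubits;
2. $\ell(H_0)\le J$ and $\ell(H_1)\le J$;
3. $\|[H_0,H_1]\|\le\zeta$.

The minimax risk is
$$\mathfrak R_{n,p}(J,\zeta)=\inf_{\hat V}\sup_{\mathcal C(J,\zeta)}\mathbb E\|\hat V-V\|,$$
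where the infimum runs over all measurements of $\rho_0^{\otimes n}\otimes\rho_1^{\otimes n}$.

By Lemma 6, the first two conditions imply
$$\|V\|\le6kJ,\qquad \|[H_0,H_1]\|=\|[H_0,V]\|\le6kJ\|V\|.\tag{1}$$
Thus $\zeta\le J^2$ is the relevant range, up to a constant.

### 2.2 Illustration of the Role of the Commutator

**Example 1.** Suppose $[H_0,V]=0$. Then $\rho_1\propto e^V\rho_0$, and for every $T\supseteq S$ the operator $V$ commutes with $\rho_{0,T}$. Hence $(\log\rho_{1,T}-\log\rho_{0,T})_\circ=V$ for every background.

**Example 2.** Let $H_0=bZ_1Z_2$, $V=\theta X_1$ and $r=\sqrt{b^2+\theta^2}$. The two marginals on qubit 1 are
$$I/2\qquad\text{and}\qquad(I+\theta r^{-1}\tanh(r)X)/2.$$
The same marginals arise from $H_0=0$ and a smaller change, about $\theta(1-b^2/3)X_1$ for small $b$ and $\theta$. Here the learner can resolve the ambiguity by examining qubit 2. Our lower bounds replace $Z_2$ by a random operator on all the other qubits.

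## 3 Difference of Logarithms of Marginals: DiLoM

### 3.1 Estimating the Marginals

Measure every qubit of every copy in an independent, uniformly random Pauli basis. Let $P$ be a Pauli string of weight $w\le2k$. A copy contributes $3^w$ times the product of its outcomes on the support of $P$ if the bases there agree with $P$, and zero otherwise.

Let $\hat m_a(P)$ be the average contribution over the copies of $\rho_a$. It is unbiased for $\operatorname{tr}(\rho_aP)$. For $|T|\le2k$, put
$$\hat\rho_{a,T}=2^{-|T|}\sum_{P\text{ on }T}\hat m_a(P)P.$$

### 3.2 The Estimator

Let $\lambda=4^{-k}e^{-6kJ_0}$ and $\log_\lambda x=\log\max\{x,\lambda\}$. The estimator has three steps.

1. For every $|T|\le2k$, compute $\hat L_T=(\log_\lambda\hat\rho_{1,T}-\log_\lambda\hat\rho_{0,T})_\circ$.
2. Choose the set whose estimate changes least when the set is enlarged:
$$\hat S\in\arg\min_{|S'|=k}\ \max_{T\supseteq S',\,|T|\le2k}\|\hat L_T-\hat L_{S'}\|.$$
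3. Output $\hat V=\hat L_{\hat S}$.

It takes $O(np^{2k})$ operations and does not need to know $J$ or $\zeta$.

## 4 Theoretical Properties

We begin with a deterministic bound and derive the minimax rate from it. We then turn to larger sample sizes and to pairwise backgrounds.

### 4.1 Deterministic Guarantee for $\hat V$

Let $\delta_n$ be the largest value of $|\hat m_a(P)-\operatorname{tr}(\rho_aP)|$ over $a\in\{0,1\}$ and strings of weight at most $2k$.

**Theorem 1.** *For every pair in $\mathcal C(J,\zeta)$, we have $\|\hat V-V\|\le C(\delta_n+J\zeta)$.*

*Proof.* See Appendix A.1.

Each Pauli coefficient of an operator is bounded by its norm. Thresholding $\hat V$ therefore identifies the changed terms whenever their coefficients exceed twice this bound. By (1), the bias is also at most $CJ^2\|V\|$, which is a small fraction of the signal at high temperature.

### 4.2 The Minimax Rate

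**Theorem 2.** *For all $n$, DiLoM satisfies $\mathbb E\|\hat V-V\|\le C(\sqrt{\log p/n}+J\zeta)$ on $\mathcal C(J,\zeta)$. If $\zeta\le J^2$ and $1\le n\le 2^p$, then*
$$\mathfrak R_{n,p}(J,\zeta)\asymp\min\Big\{J,\sqrt{\frac{\log p}{n}}\Big\}+J\zeta.$$

*Proof.* See Appendix A.2.

At $\zeta=0$ this is the classical rate. For fixed $J,\zeta>0$, order $\log p$ copies measured qubit by qubit give the same order of accuracy as $2^p$ copies measured jointly.

### 4.3 The Cost of Consistency

**Theorem 3.** *Fix $J>0$, $\zeta>0$ and $\gamma\in(0,1)$. There are $0<\theta<\theta'$, depending only on these three numbers, with the following property. Consider testing $V=\theta X_1$ against either of the alternatives*
$$\text{(a)}\ \ V=\theta'X_1,\qquad\qquad\text{(b)}\ \ V=\tfrac{\theta+\theta'}2X_1+\tfrac{\theta-\theta'}2X_1Z_2,$$
*over pairs with $\|H_0\|,\|H_1\|\le J$ and $\|[H_0,H_1]\|\le\zeta$. If $n\le d^{2-\gamma}$ and $p\to\infty$, the two worst-case error probabilities of any test sum to at least $1-o(1)$. In particular, $\liminf\mathfrak R_{n,p}(J,\zeta)>0$.*

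*Proof.* See Appendix A.3.

**Theorem 4.** *If $n\ge16d^2$, then $\mathfrak R_{n,p}(J,\zeta)\le C\,[\log(n/d^2)]^{-1/4}$.*

*Proof.* See Appendix A.4.

For fixed $J$, consistent estimation is thus possible with $n\gg\log p$ when $\zeta=0$. For any fixed $\zeta>0$, it is possible with $n\gg d^2$ and impossible with $n\le d^{2-\gamma}$.

### 4.4 Pairwise Backgrounds

The backgrounds in Theorem 3 have interactions of high order. The next result shows that the obstruction also occurs in the transverse-field Ising model. Here the couplings are bounded in Euclidean norm, as in mean-field spin glasses, rather than in local strength.

**Theorem 5.** *Let $b\in(0,1]$. Let $H_0=\sum_{i<j}J_{ij}Z_iZ_j$ be unknown with $\sum_{i<j}J_{ij}^2\le b^2$, and let $V=\theta X_1$ with $\theta\in[0,1]$. There is an absolute constant $c>0$ such that, if $n\le c\sqrt p/b^2$, every estimator has worst-case error $\mathbb E|\hat\theta-\theta|\ge cb^2$.*

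*Proof.* See Appendix A.5.

For $V=\theta Z_1$ and the same backgrounds, spin-flip symmetry gives $\operatorname{tr}(\rho_1Z_1)=\tanh\theta$. The error is then $O(n^{-1/2})$ for every $p$.

## 5 Discussion

A local change in an arbitrary Hamiltonian can be estimated directly down to an error of order $J\zeta$. Removing that error costs as much as tomography, up to a factor $d^{o(1)}$.

We have not determined the exact risk for $n>2^p$. The gap $\theta'-\theta$ in Theorem 3 is not explicit, and we do not claim that the logarithmic rate in Theorem 4 or the exponent in Theorem 5 is optimal. Our constants grow exponentially with $k$ and $J_0$, so changes spread over many qubits need further ideas. It would also be useful to know how little access to the dynamics suffices to remove the floor.

## Appendix A. Main Technical Proofs

The lemmas used here are stated and proved in Appendix B.

### A.1 Proof of Theorem 1

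Fix $T\supseteq S$ with $|T|\le2k$, and let $L_T=(\log\rho_{1,T}-\log\rho_{0,T})_\circ$. We first show that
$$\|L_T-V\|\le CJ\zeta.\tag{2}$$

For $s\in[0,1]$, let $K=H_0+sV$ and $\sigma=\rho[K]_T$. Then $\ell(K)\le J$ and $\|[K,V]\|\le\zeta$. Write $K=K^{\rm out}+K^{\rm in}$ as in Lemma 6.

Take the partial trace over $T^c$ in Lemma 7. Since $K^{\rm out}$ acts on $T^c$, we have $\operatorname{tr}_{T^c}[K^{\rm out},M]=0$. Therefore
$$\frac{d\sigma}{ds}=\tfrac12\{\sigma,V\}-\operatorname{tr}(\sigma V)\sigma-\operatorname{tr}_{T^c}[K^{\rm in},M].\tag{3}$$
The last term has trace norm at most $2\|K^{\rm in}\|\|M\|_1\le CJ\zeta$.

Next, apply Lemma 7 on the qubits of $T$ alone, with the Hamiltonian $G=\log(2^{|T|}\sigma)$. This gives
$$\mathcal J_\sigma\big(V-\operatorname{tr}(\sigma V)I\big)=\tfrac12\{\sigma,V\}-\operatorname{tr}(\sigma V)\sigma-[G,M'],\tag{4}$$
where $\|M'\|_1\le\|[G,V]\|/12$.

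Lemma 6 gives $\sigma\succeq\lambda I$ and $\|G\|\le CJ$. The inverse of $\mathcal J_\sigma$ is the derivative of the logarithm,
$$\mathcal J_\sigma^{-1}(B)=\int_0^\infty(\sigma+u)^{-1}B(\sigma+u)^{-1}\,du,$$
so $\|\mathcal J_\sigma^{-1}(B)\|\le\|B\|/\lambda$. Since $\mathcal J_\sigma([G,V])=[\sigma,V]$, Lemma 7 yields
$$\|[G,V]\|\le\|[\sigma,V]\|_1/\lambda\le\|[\rho[K],V]\|_1/\lambda\le\zeta/\lambda.$$
Hence $\|[G,M']\|_1\le CJ\zeta$. Subtracting (4) from (3) and applying $\mathcal J_\sigma^{-1}$, we obtain
$$\Big\|\frac d{ds}\log\sigma-V+\operatorname{tr}(\sigma V)I\Big\|\le CJ\zeta.$$
Integrating over $s$ and taking traceless parts proves (2).

Orthogonality of the Pauli strings gives $\|\hat\rho_{a,T}-\rho_{a,T}\|_F\le2^k\delta_n$. A Lipschitz scalar function has the same Lipschitz constant on Hermitian matrices in Frobenius norm. Also $\log_\lambda\rho_{a,T}=\log\rho_{a,T}$. Thus $\|\hat L_T-L_T\|\le C\delta_n$, and
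$$\varepsilon:=\max_{T\supseteq S,\,|T|\le2k}\|\hat L_T-V\|\le C(\delta_n+J\zeta).$$

The criterion in step 2 is at most $2\varepsilon$ at $S$, and hence also at $\hat S$. Taking $T=S\cup\hat S$ gives
$$\|\hat V-V\|\le\|\hat L_{\hat S}-\hat L_T\|+\|\hat L_T-V\|\le3\varepsilon.\qquad\blacksquare$$

### A.2 Proof of Theorem 2

**Upper bound.** The quantity $\delta_n$ is the largest deviation among at most $2(4p)^{2k}$ averages of $n$ independent variables in $[-9^k,9^k]$. Hoeffding's inequality gives $\mathbb E\delta_n\le C\sqrt{\log p/n}$, and Theorem 1 gives the first claim. By (1), the zero estimator has risk at most $6kJ$. The better of the two estimators attains the stated rate.

For the lower bounds we may assume $J\le1$, after replacing $(J,\zeta)$ by $(J/J_0,\zeta/J_0^2)$.

**The sampling term.** Let $H_0=0$ and $\varepsilon=\min\{J,\sqrt{\log p/n}\}$. Compare $V=0$ with $V=\varepsilon Z_i$, where $i$ is uniform. In the second case $\rho_1=(I+\tanh(\varepsilon)Z_i)/d$. By Lemma 8(ii), the squared trace norm of the difference of the two mixtures is at most
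$$\frac{(1+\tanh^2\varepsilon)^n-1}{p}\le1.$$
Lemma 8(i) gives $\mathfrak R_{n,p}\ge\varepsilon/8$.

**The floor.** Assume $\zeta>0$. Put $c_0=1/600$, $\theta=c_0J$ and $b=c_0\zeta/J\le c_0J$. On one qubit, let
$$V=\theta X,\qquad h_\pm=\pm(\theta X+bZ),\qquad F_\pm=(e^{h_\pm},e^{h_\pm+V}).$$
Let $\pi$ be uniform on $\{F_+,F_-\}$, and let $\pi'$ be the point mass at $\bar F=(F_++F_-)/2$. These distributions have the same first moments.

Use the construction (5) with $m=2$ and $N=d/2$. Under $\pi$, both Hamiltonians have norm at most $3c_0J$, and their commutator has norm $2b\theta\le\zeta$.

Under $\pi'$, the matrix $\bar F^0$ is a multiple of the identity. The states are therefore the Gibbs states of $0$ and $V'=(\log\bar F^1)_\circ$, and $\|V'\|\le3c_0J$. Both priors are thus supported on $\mathcal C(J,\zeta)$.

All the matrices in $F_+,F_-,\bar F$ have eigenvalues in $[e^{-3c_0},e^{3c_0}]$. Lemma 9 applies with $|\mathcal F|\le3$, $q=1$ and $\eta=1/72$. For $n\le2N$ we have $R\ge\sqrt{6N}$, so $\|\Omega_\pi-\Omega_{\pi'}\|_1\le1$.

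It remains to separate $V'$ from $V$. Write $\bar F^1=\alpha I+xX+zZ$, where $\alpha\le2$. With $r=\sqrt{4\theta^2+b^2}$, the power series of $\sinh$ gives
$$z=\frac b2\Big(\frac{\sinh r}{r}-\frac{\sinh b}{b}\Big)\ge\frac b2\cdot\frac{r^2-b^2}6=\frac{\theta^2b}{3}.$$
With $u=\sqrt{x^2+z^2}/\alpha$, we have
$$V'=\frac{\operatorname{artanh}u}{u}\cdot\frac{xX+zZ}{\alpha}.$$
The coefficient of $Z$ in $V'$ is thus at least $z/2$, while in $V$ it is zero. Hence $\|V-V'\|\ge c_0^3J\zeta/6$, and Lemma 8(i) completes the proof. $\blacksquare$

### A.3 Proof of Theorem 3

Decreasing $J$ and $\zeta$ if necessary, assume $J\le1$ and $\zeta\le J^2$. Let
$$\theta=J/4,\qquad b_0=\zeta/(2J),\qquad q=\lceil2/\gamma\rceil.$$
Lemma 10 gives $\theta'\in(\theta,2\theta]$ and finitely supported distributions $\pi,\pi'$ whose moments agree up to degree $q$. None of these depends on $p$.

For $0\le b\le b_0$ and $0\le t\le\theta'$, we have $\|bZ+tX\|\le J$ and $\|[bZ,tX]\|\le\zeta$. The construction (5) with $m=2$ therefore gives admissible priors for (a).

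For (b), use $m=4$ and the blocks
$$F^a\otimes|0\rangle\langle0|+\tilde F^a\otimes|1\rangle\langle1|,$$
where $F$ and $\tilde F$ are independent. Take $F\sim\pi$ under both hypotheses. Take $\tilde F\sim\pi$ under the null and $\tilde F\sim\pi'$ under the alternative. The resulting changes are the two in (b). By independence, the moments again agree up to degree $q$.

In both cases Lemma 9 applies with $\eta=e$, $N\ge d/4$ and a fixed finite set $\mathcal F$. For $n\le d^{2-\gamma}$ we have $R\ge d^{\gamma/2}/(48e\sqrt{|\mathcal F|})$. Hence
$$\|\Omega_\pi-\Omega_{\pi'}\|_1=O\big(d^{1-(q+1)\gamma/2}\big)=O(d^{-\gamma/2}).$$
Lemma 8(i) gives both conclusions. $\blacksquare$

### A.4 Proof of Theorem 4

**Stability.** Take two pairs in the class, with changes $V,V'$. Suppose their states satisfy $\|\rho_a-\rho'_a\|_1\le\delta\le1/2$ for $a=0,1$. We claim that $W=V-V'$ satisfies
$$\|W\|\le C[\log(1/\delta)]^{-1/4}.$$

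With $\Lambda$ as in Lemma 11, let $f(s)=\Lambda_{\rho_0}(V+sW)$. Then
$$\Lambda_{\rho_1}(W)=f(1)-f(0),\qquad\Lambda_{\rho'_1}(W)=\Lambda_{\rho'_0}(V)-\Lambda_{\rho'_0}(V-W).$$
All arguments have norm at most $C$ by (1). Three applications of Lemma 11 give
$$f(1)-2f(0)+f(-1)\le C/\sqrt{\log(1/\delta)}.$$
It suffices to show that $f''(s)\ge c\|W\|^2$ on $[-1,1]$. Assume $W\ne0$.

Let $K=H_1+sW$, so that $\ell(K)\le5J$. Let $K_i$ and $r_i$ be the corresponding eigenvalues of $K$ and $\rho[K]$, and put $\tilde W=W-\operatorname{tr}(\rho[K]W)I$. With $\kappa$ as in (6),
$$f''(s)=\sum_{i,j}w_{ij}\,\kappa(K_i-K_j),\qquad w_{ij}=\tfrac12(r_i+r_j)|\tilde W_{ij}|^2.$$
The operator $W$ is traceless and acts on at most $2k$ qubits. Lemma 6 therefore gives
$$v:=\sum_{i,j}w_{ij}=\operatorname{tr}(\rho[K]\tilde W^2)\ge c\|W\|^2$$
and
$$\sum_{i,j}w_{ij}(K_i-K_j)^2\le\|[K,W]\|^2\le C\|W\|^2.$$
By (6), $\kappa(\omega)\ge8/(\pi^2+\omega^2)$. Jensen's inequality now yields
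$$f''(s)\ge\frac{8v}{\pi^2+C\|W\|^2/v}\ge c\|W\|^2.$$

**The estimator.** O'Donnell and Wright (2016) give a measurement of $n$ copies of any $d$-dimensional state with $\mathbb E\|\hat\rho-\rho\|_F^2\le4d/n$. Hence $\mathbb E\|\hat\rho-\rho\|_1\le2d/\sqrt n$.

Apply it to both states and set $\delta=(d^2/n)^{1/4}$. Output the change of any pair in the class whose states are within $\delta/2$ of the estimates in trace norm, or zero if there is none.

By Markov's inequality, the true pair qualifies with probability at least $1-8\delta$, and then the stability bound applies. Otherwise the loss is at most $12kJ$. $\blacksquare$

### A.5 Proof of Theorem 5

Let $\beta=b/\sqrt{p-1}$. Under the first prior, $\theta=1$ and $H_0=\beta Z_1\sum_{j\ge2}\xi_jZ_j$, with independent uniform signs $\xi_j$.

For $x\in\{\pm1\}^{p-1}$ and $a\in\{0,1\}$, put
$$B(x)=\beta\sum_jx_j,\qquad g_a(y)=e^{yZ+aX},\qquad f_a(x)=\frac{g_a(B(x))}{\mathbb E\operatorname{tr}g_a(B)},$$
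where expectations are over uniform $x$. Writing $\xi x$ for the entrywise product, the states are
$$\rho_a^\xi=2^{1-p}\sum_xf_a(\xi x)\otimes|x\rangle\langle x|.$$

By symmetry, $s_0:=\mathbb Ef_0=I/2$ and $s_1:=\mathbb Ef_1=(I+\tanh(\theta')X)/2$, where
$$\tanh\theta'=\frac{\mathbb E[r^{-1}\sinh r]}{\mathbb E\cosh r},\qquad r=\sqrt{1+B^2}.$$
The second prior is the single instance $H_0=0$, $V=\theta'X_1$. Its states are $\sigma_a=s_a\otimes I/2^{p-1}$.

**Separation.** Since $r^{-1}\tanh r=\kappa(2r)$, equation (6) gives
$$\tanh1-r^{-1}\tanh r\ge c\min\{B^2,1\}.$$
We have $\mathbb EB^2=b^2$ and $\mathbb EB^4\le3b^4$, so the Paley–Zygmund inequality gives $\mathbb P(B^2\ge b^2/2)\ge1/12$. Also $\mathbb E\cosh r\le\mathbb Ee^{1+|B|}\le2e^{3/2}$. Therefore
$$1-\theta'\ge\tanh1-\tanh\theta'=\frac{\mathbb E[\cosh r\,(\tanh1-r^{-1}\tanh r)]}{\mathbb E\cosh r}\ge cb^2.$$

**Indistinguishability.** Let $x^A=\prod_{j\in A}x_j$ and $\hat f_a(A)=\mathbb E[x^Af_a(x)]$. Then
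$$\operatorname{tr}(\rho_a^\xi\sigma_a^{-1}\rho_a^{\xi'})=\sum_Aw_{a,A}(\xi\xi')^A,\qquad w_{a,A}=\operatorname{tr}\big(\hat f_a(A)s_a^{-1}\hat f_a(A)\big)\ge0,$$
and $w_{a,\emptyset}=1$.

For $u$ uniform on $[-1,1]$, we have $\frac12[g(y+\beta)-g(y-\beta)]=\beta\,\mathbb Eg'(y+\beta u)$. Applying this to each coordinate in $A$ gives
$$\mathbb E[x^Ag_a(B)]=\beta^{|A|}\,\mathbb E\,g_a^{(|A|)}(B'),\qquad B'=\beta\Big(\sum_{j\notin A}x_j+\sum_{j\in A}u_j\Big).$$
Duhamel's formula gives $\|g_a^{(j)}(y)\|\le e^{1+|y|}$ for every $j$. Moreover,
$$\mathbb Ee^{|B'|}\le2e^{1/2},\qquad\operatorname{tr}g_a\ge2,\qquad\|s_a^{-1}\|\le9.$$
Hence $w_{a,A}\le18e^3\beta^{2|A|}\le(400\beta^2)^{|A|}$ for $A\ne\emptyset$.

The expectation of $\prod_a\big(\sum_Aw_{a,A}(\xi\xi')^A\big)^n$ is a polynomial in the $w_{a,A}$ with nonnegative coefficients. It is therefore at most
$$\mathbb E\prod_j(1+400\beta^2\xi_j\xi_j')^{2n}\le\cosh(800n\beta^2)^{p-1}\le\exp\Big(\frac{320000\,n^2b^4}{p-1}\Big).$$
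This is at most $2$ when $n\le c\sqrt p/b^2$. Lemma 8 completes the proof. $\blacksquare$

## Appendix B. Lemmas and Their Proofs

The lower bounds use the following construction. Let $\mathcal F$ be a finite set of pairs $F=(F^0,F^1)$ of real positive definite $m\times m$ matrices, and let $\pi$ be a distribution on $\mathcal F$. Draw $F_1,\dots,F_N$ independently from $\pi$, and draw a Haar-random orthonormal basis $u_1,\dots,u_N$ of $\mathbb C^N$. Put
$$\rho_a=\frac{\sum_iF_i^a\otimes u_iu_i^\dagger}{\sum_i\operatorname{tr}F_i^a},\qquad\Omega_\pi=\mathbb E\big[\rho_0^{\otimes n}\otimes\rho_1^{\otimes n}\big].\tag{5}$$

If $F_i=(e^{h_i},e^{h_i+V})$ for all $i$, these are the Gibbs states of $H_0=\sum_ih_i\otimes u_iu_i^\dagger$ and $H_1=H_0+V$. The norms of $H_0$, $H_1$ and $[H_0,H_1]$ are the maxima of the corresponding block norms.

**Lemma 6.** *Let $K$ be Hermitian and $|T|\le2k$. Then $K=K^{\rm out}+K^{\rm in}$, where $K^{\rm out}=2^{-|T|}\operatorname{tr}_TK$ acts on $T^c$ and $\|K^{\rm in}\|\le3k\ell(K)$. The marginal $\sigma=\rho[K]_T$ satisfies*
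$$\sigma\succeq4^{-k}e^{-6k\ell(K)}I,\qquad\|\log(2^{|T|}\sigma)\|\le6k4^k\ell(K).$$

*Proof.* Let $\mathcal E_i$ be the average of the conjugations by $I,X_i,Y_i,Z_i$. It is a contraction, and $\|K-\mathcal E_iK\|\le\frac32\ell(K)$. Since $K^{\rm out}=(\prod_{i\in T}\mathcal E_i)K$, telescoping gives $w:=\|K^{\rm in}\|\le3k\ell(K)$.

Let $(\mu_j,e_j)$ be the eigenpairs of $K^{\rm out}$ on $T^c$, and let $\psi$ be a unit vector on $T$. Jensen's inequality gives
$$\langle\psi\otimes e_j,e^K\,\psi\otimes e_j\rangle\ge e^{\mu_j-w}.$$
Weyl's inequality gives $\operatorname{tr}e^K\le2^{|T|}e^w\sum_je^{\mu_j}$. Summing the first bound over $j$, we see that every eigenvalue of $2^{|T|}\sigma$ is at least $e^{-2w}$.

These eigenvalues average to one, so each is at most $1+2^{|T|+1}w$. Both claims follow. $\blacksquare$

For a positive definite state $\rho$, write $\mathcal J_\rho(B)=\int_0^1\rho^uB\rho^{1-u}\,du$.

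**Lemma 7.** *Let $K,V$ be Hermitian and $\rho=\rho[K]$. There is a matrix $M$ with $\|M\|_1\le\|[K,V]\|/12$ such that*
$$\frac d{ds}\rho[K+sV]\Big|_{s=0}=\mathcal J_\rho\big(V-\operatorname{tr}(\rho V)I\big)=\tfrac12\{\rho,V\}-\operatorname{tr}(\rho V)\rho-[K,M].$$
*Moreover, $[\rho,V]=\mathcal J_\rho([K,V])$ and $\|[\rho,V]\|_1\le\|[K,V]\|$.*

*Proof.* The first equality is Duhamel's formula. Let $K_i$ and $r_i$ be the corresponding eigenvalues of $K$ and $\rho$. In this eigenbasis, $\mathcal J_\rho$ multiplies entry $(i,j)$ by
$$\frac{r_i-r_j}{K_i-K_j}=\frac{r_i+r_j}2\,\kappa(K_i-K_j),$$
with the limiting value when $K_i=K_j$. Here
$$\kappa(\omega)=\frac{\tanh(\omega/2)}{\omega/2}=\sum_{l=1,3,5,\dots}\frac8{\omega^2+\pi^2l^2}.\tag{6}$$
This proves $[\rho,V]=\mathcal J_\rho([K,V])$.

Put
$$\psi(\omega)=\frac{1-\kappa(\omega)}{\omega^2}=\sum_{l=1,3,5,\dots}\frac{8}{\pi^2l^2(\omega^2+\pi^2l^2)}.$$
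Each function $1/(\omega^2+a^2)$ is the Fourier transform of a positive measure. So $\kappa$ and $\psi$ are Fourier transforms of positive measures, with masses $\kappa(0)=1$ and $\psi(0)=1/12$.

Let $\kappa_K$ and $\psi_K$ multiply entry $(i,j)$ by $\kappa(K_i-K_j)$ and $\psi(K_i-K_j)$. These maps are integrals of conjugations by $e^{itK}$ against those measures. Their norms, with respect to the operator norm, are at most $1$ and $1/12$.

Set $M=\frac12\{\rho,\psi_K([K,V])\}$. Comparing entries gives $[K,M]=\frac12\{\rho,V\}-\mathcal J_\rho(V)$ and $[\rho,V]=\frac12\{\rho,\kappa_K([K,V])\}$. Both norm bounds follow from $\|\rho\|_1=1$. $\blacksquare$

**Lemma 8.** *(i) Let $\Omega,\Omega'$ be the averages of $\rho_0^{\otimes n}\otimes\rho_1^{\otimes n}$ under two priors. The two error probabilities of any test sum to at least $1-\frac12\|\Omega-\Omega'\|_1$. If $\|\Omega-\Omega'\|_1\le1$ and the changes under the two priors are always at least $\varepsilon$ apart, every estimator has worst-case risk at least $\varepsilon/8$.*

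*(ii) For any matrix $M$ and positive definite state $\sigma$, we have $\|M\|_1^2\le\operatorname{tr}(M^\dagger\sigma^{-1}M)$. In particular, $\|\Omega-\sigma\|_1^2\le\operatorname{tr}(\Omega\sigma^{-1}\Omega)-1$ for every state $\Omega$.*

*Proof.* The first claim is Helstrom's bound. An estimator defines a test that selects the prior with the nearest change. If this test errs, the loss is at least $\varepsilon/2$, and it errs with probability at least $1/4$ under one of the priors.

Part (ii) follows from $\|M\|_1\le\|\sigma^{1/2}\|_F\|\sigma^{-1/2}M\|_F$. $\blacksquare$

**Lemma 9.** *In (5), let $N\ge2$. Suppose that $F^a\succeq e^{-1}I$ and $\|F^a-\tilde F^a\|\le\eta$ for all $F,\tilde F\in\mathcal F$ and $a\in\{0,1\}$. Suppose that $\pi$ and $\pi'$ give the same expectation to every polynomial of degree at most $q$ in the entries of $F$. If*
$$R:=\frac N{12\eta\sqrt{|\mathcal F|\,n}}\ge2,$$
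*then $\|\Omega_\pi-\Omega_{\pi'}\|_1\le6NR^{-(q+1)}$.*

*Proof.* Change the law of the blocks from $\pi$ to $\pi'$ one index at a time. It suffices to bound the effect of changing index $i$ by $6R^{-(q+1)}$, conditionally on the other blocks.

**Step 1: randomizing the position of the block.** Let $F_*$ be a most frequent value among the other blocks. Let $\mathcal U$ be the span of the standard basis vector $e_i$ and of those $e_j$, $j\ne i$, with $F_j=F_*$. Its dimension $N'$ is at least $N/|\mathcal F|$.

Put
$$A_a=F_*^a\otimes e_ie_i^\dagger+\sum_{j\ne i}F_j^a\otimes e_je_j^\dagger,\qquad t_a=\operatorname{tr}A_a\ge\frac{mN}e,\qquad\sigma_a=\frac{A_a}{t_a}.$$
None of these objects depends on $F_i$.

Let $\Delta_a=F_i^a-F_*^a$ and $\tau_a=\operatorname{tr}\Delta_a$. For $z\in\mathbb C$ and a uniformly random unit vector $v\in\mathcal U$, define
$$\rho_a(z,v)=\frac{A_a+z\Delta_a\otimes vv^\dagger}{t_a+z\tau_a},\qquad\Gamma(z)=\mathbb E_v\big[\rho_0(z,v)^{\otimes n}\otimes\rho_1(z,v)^{\otimes n}\big].$$

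Let $\mathcal T$ be the average of conjugation by $(I\otimes U)^{\otimes2n}$ over Haar unitaries $U$. It contracts the trace norm. A unitary that acts only on $\mathcal U$ commutes with $A_0$ and $A_1$, and can be chosen to map $e_i$ to $v$. By invariance of Haar measure, the conditional expectation of $\rho_0^{\otimes n}\otimes\rho_1^{\otimes n}$ given all the blocks equals $\mathcal T\Gamma(1)$.

**Step 2: a bound on a large disc.** For $|z|\le R$ we have $|z\tau_a|\le m\eta R\le t_a/2$. So $\Gamma$ is holomorphic on a neighborhood of this disc. The number $w_a=z/(t_a+z\tau_a)$ satisfies $|w_a|\le2R/t_a$ and $|w_a\tau_a|\le1$.

We can write $\rho_a(z,v)=\sigma_a+w_a(\Delta_a\otimes vv^\dagger-\tau_a\sigma_a)$, where the second term is traceless. With $x=|\langle v,v'\rangle|^2$, it follows that
$$\operatorname{tr}\big(\rho_a(z,v)^\dagger\sigma_a^{-1}\rho_a(z,v')\big)=1+|w_a|^2\Big(t_a\operatorname{tr}\big(\Delta_a(F_*^a)^{-1}\Delta_a\big)\,x-\tau_a^2\Big).$$
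This number is nonnegative. Since the inner trace is at most $me\eta^2$, it is at most $\exp(4e^2R^2\eta^2x/N)$.

Apply Lemma 8(ii) with the state $\sigma_0^{\otimes n}\otimes\sigma_1^{\otimes n}$. For independent $v,v'$,
$$\|\Gamma(z)\|_1^2\le\mathbb E\exp\Big(\frac{8e^2nR^2\eta^2x}N\Big)=\mathbb E\exp\Big(\frac{8e^2}{144}\cdot\frac{Nx}{|\mathcal F|}\Big)\le\mathbb Ee^{N'x/2}\le2.$$
The last step uses $\mathbb Ex^j=\binom{N'+j-1}j^{-1}\le j!/N'^j$.

**Step 3: cancelling the low orders.** Expand $\Gamma(z)=\sum_j\Gamma_jz^j$. Cauchy's formula gives $\|\Gamma_j\|_1\le\sqrt2R^{-j}$, and so
$$\sum_{j>q}\|\Gamma_j\|_1\le2\sqrt2R^{-(q+1)}.$$

The function $\Gamma$ depends on $z$ and $F_i$ only through $z(F_i-F_*)$. Hence $\Gamma_j$ is a polynomial of degree at most $j$ in $F_i$, with coefficients determined by the other blocks. The terms with $j\le q$ have equal expectations under $\pi$ and $\pi'$. The remaining terms contribute at most $4\sqrt2R^{-(q+1)}\le6R^{-(q+1)}$. $\blacksquare$

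**Lemma 10.** *Let $F_\theta(b)=(e^{bZ},e^{bZ+\theta X})$. For all $\theta,b_0>0$ and every integer $q\ge1$, there are $\theta'\in(\theta,2\theta]$ and finitely supported distributions $\pi$ on $F_\theta([0,b_0])$ and $\pi'$ on $F_{\theta'}([0,b_0])$ whose moments agree up to degree $q$.*

*Proof.* We first show that a polynomial $Q$ vanishing on $F_\theta([0,b_0])$ vanishes at every pair
$$\big(e^{uZ},\ e^{r(\cos\varphi\,Z+\sin\varphi\,X)}\big),\qquad u,r,\varphi\in\mathbb R.\tag{7}$$
The second matrix equals $\cosh r\,I+\sinh r\,(\cos\varphi\,Z+\sin\varphi\,X)$. So the value of $Q$ at (7) is a finite sum
$$\sum_{j,l\in\mathbb Z}Q_{jl}(\cos\varphi,\sin\varphi)\,e^{ju+lr}$$
with polynomials $Q_{jl}$.

Parametrize the curve $F_\theta$ by $t$ in an interval $[1,t_0]$, through
$$u=b=\tfrac\theta2(t-t^{-1}),\quad r=\tfrac\theta2(t+t^{-1}),\quad\cos\varphi=\frac{t^2-1}{t^2+1},\quad\sin\varphi=\frac{2t}{t^2+1}.$$
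The coefficients become rational functions of $t$. The exponents become $\frac\theta2\big((l+j)t+(l-j)/t\big)$, which are distinct functions of the form $\alpha t+\beta/t$.

Exponentials of such functions are linearly independent over the rational functions. To see this, take a shortest nontrivial relation, divide by one of its terms, and differentiate. The resulting relation is shorter, so all its coefficients vanish. This gives a nonzero rational function $y$ with
$$y'/y=-\alpha+\beta/t^2,\qquad(\alpha,\beta)\ne(0,0).$$
That is impossible, because $y'/y$ has only simple poles and vanishes at infinity.

Each $Q_{jl}$ therefore vanishes on an arc of the unit circle, and hence on the whole circle. This proves the claim about (7).

Now let $\phi(F)$ be the vector of all monomials of degree at most $q$, including the constant. Choose $b_1,\dots,b_M\in[0,b_0]$ so that the vectors $\phi(F_\theta(b_j))$ form a basis of the span of $\phi(F_\theta([0,b_0]))$. Every $F_{\theta'}(b)$ has the form (7), so by the claim $\phi(F_{\theta'}(b))$ lies in this span. Thus
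$$\frac1M\sum_j\phi(F_{\theta'}(b_j))=\sum_j\pi_j(\theta')\,\phi(F_\theta(b_j))$$
for unique coefficients $\pi_j(\theta')$.

These coefficients are continuous in $\theta'$ and equal $1/M$ at $\theta'=\theta$. They sum to one because of the constant monomial. For $\theta'$ slightly larger than $\theta$ they are positive and define $\pi$. Let $\pi'$ be uniform on the points $F_{\theta'}(b_j)$. $\blacksquare$

**Lemma 11.** *For a positive definite state $\rho$ and Hermitian $M$, let $\Lambda_\rho(M)=\log\operatorname{tr}e^{\log\rho+M}$. If $\rho'$ is another such state, $\|\rho-\rho'\|_1\le\delta\le1/2$ and $\|M\|\le B$, then*
$$|\Lambda_\rho(M)-\Lambda_{\rho'}(M)|\le\frac{4(2B+1)^{3/2}}{\sqrt{\log(1/\delta)}}+\delta.$$

*Proof.* The Gibbs variational principle states that
$$\Lambda_\rho(M)=\max_\omega\{\operatorname{tr}\omega M-\mathrm D(\omega\|\rho)\},$$
with the maximum taken over states. Let $\omega$ attain it. Since $|\Lambda_\rho(M)|\le B$, we have $\mathrm D(\omega\|\rho)\le2B$.

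Put $\Delta=(\rho-\rho')_+$ and $\bar\rho=\rho'+\Delta\succeq\rho$. The matrices $A=\rho'^{1/2}\bar\rho^{-1/2}$ and $A'=\Delta^{1/2}\bar\rho^{-1/2}$ satisfy $A^\dagger A+A'^\dagger A'=I$. Let $\tilde\omega=A\omega A^\dagger$. Operator monotonicity of the logarithm, data processing and Klein's inequality give, in turn,
$$\mathrm D(\omega\|\rho)\ge\mathrm D(\omega\|\bar\rho)\ge\mathrm D(\tilde\omega\|\rho')+\mathrm D(A'\omega A'^\dagger\|\Delta)\ge\mathrm D(\tilde\omega\|\rho')-\delta.$$

Let $u=\|\omega-\tilde\omega\|_1$ and $x=\operatorname{tr}\tilde\omega$, so that $1-u\le x\le1$. The variational principle applied to $\tilde\omega/x$ gives
$$\operatorname{tr}\tilde\omega M-\mathrm D(\tilde\omega\|\rho')\le x\Lambda_{\rho'}(M)-x\log x\le\Lambda_{\rho'}(M)+(B+1)u.$$
Hence $\Lambda_\rho(M)\le\Lambda_{\rho'}(M)+(2B+1)u+\delta$.

To bound $u$, let $Q=(I-A)^\dagger(I-A)$, so that $0\preceq Q\preceq4I$. The Cauchy–Schwarz inequality gives $u\le2\sqrt{\operatorname{tr}\omega Q}$. The Powers–Størmer inequality gives
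$$\operatorname{tr}\rho Q\le\operatorname{tr}\bar\rho Q=\|\bar\rho^{1/2}-\rho'^{1/2}\|_F^2\le\|\bar\rho-\rho'\|_1\le\delta.$$
Data processing for the measurement $(Q/4,I-Q/4)$ then yields
$$2B\ge\tfrac14\operatorname{tr}(\omega Q)\log(1/\delta)-\log2.$$
Thus $u\le4\sqrt{(2B+1)/\log(1/\delta)}$. Exchanging $\rho$ and $\rho'$ completes the proof. $\blacksquare$

## References

- A. Anshu, S. Arunachalam, T. Kuwahara and M. Soleimanifar. Sample-efficient learning of interacting quantum systems. *Nature Physics*, 2021.
- A. Bakshi, A. Liu, A. Moitra and E. Tang. Learning quantum Hamiltonians at any temperature in polynomial time. *STOC*, 2024.
- A. Bluhm, M. C. Caro, F. Escudero Gutiérrez, J. Lee, A. Oufkir, C. Rouzé and M. Shin. Certifying and learning local quantum Hamiltonians. arXiv:2603.29809, 2026.
- C.-F. Chen, A. Anshu and Q. T. Nguyen. Learning quantum Gibbs states locally and efficiently. arXiv:2504.02706, 2025.
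- N. Datta and R. Renner. Smooth entropies and the quantum information spectrum. *IEEE Trans. Inf. Theory*, 2009.
- H. Falk and L. W. Bruch. Susceptibility and fluctuation. *Physical Review*, 1969.
- M. Fanizza, R. O'Donnell and C. Wadhwa. Spectrum estimation is almost as hard as tomography. Preprint, 2026.
- F. Fazayeli and A. Banerjee. Generalized direct change estimation in Ising model structure. *ICML*, 2016.
- A. Gangrade, B. Nazer and V. Saligrama. Limits on testing structural changes in Ising models. *NeurIPS*, 2020.
- J. Haah, R. Kothari and E. Tang. Optimal learning of quantum Hamiltonians from high-temperature Gibbs states. *FOCS*, 2022.
- M. B. Hastings. Quantum belief propagation: an algorithm for thermal quantum systems. *Physical Review B*, 2007.
- H.-Y. Huang, R. Kueng and J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nature Physics*, 2020.
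- S. Liu, J. A. Quinn, M. U. Gutmann, T. Suzuki and M. Sugiyama. Direct learning of sparse changes in Markov networks by density ratio estimation. *Neural Computation*, 2014.
- S. Liu, T. Suzuki, R. Relator, J. Sese, M. Sugiyama and K. Fukumizu. Support consistency of direct sparse-change learning in Markov networks. *Annals of Statistics*, 2017.
- R. O'Donnell and C. Wadhwa. Instance-optimal quantum state certification with entangled measurements. Preprint, 2025.
- R. O'Donnell and J. Wright. Quantum spectrum testing. *STOC*, 2015.
- R. O'Donnell and J. Wright. Efficient quantum tomography. *STOC*, 2016.
- Q. Wang. Nearly tight lower bounds for estimating quantum functionals: Uhlmann fidelity, trace distance, and von Neumann entropy. Preprint, 2026.
- Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.
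- S. D. Zhao, T. T. Cai and H. Li. Direct estimation of differential networks. *Biometrika*, 2014.
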